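\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\On}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Rn}[1]{\|#1\|_{2\to\infty}}
\newcommand{\Mn}[1]{\|#1\|_{\max}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Proof of the Oracle Error Rates for Latent Spaces in Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tian, Sun and He constructed an estimator of the shared and network-specific latent vectors of $T$ networks on $n$ nodes. They proved that its squared errors are of orders $1/T+1/n$ and $1$, respectively, up to logarithmic factors. We give a short, self-contained proof of this theorem for the same estimator under the same conditions, including the initialization. We view the final update as a weighted least squares fit and evaluate its normal equations in two directions, one for each error rate. This replaces the spectral and perturbation analysis of the singular information matrix. The only probabilistic tool is Bernstein's inequality, and the logarithmic factors improve.
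\end{abstract}

\section{Introduction}

Many data sets record several kinds of relations among the same individuals and so form a multiplex network \citep{kivela}. Latent space models describe such data by giving each node a vector and letting the distribution of an edge depend on the vectors of its endpoints \citep{hoff}. In the model of \citet{macdonald}, one part of each vector is common to all networks and the other part belongs to a single network.

The common part is observed in every network, so pooling should reduce its estimation error. \citet{macdonald} established such a gain for Gaussian edges and nearly orthogonal factors. \citet{tsh} established it for exponential family edges and correlated factors. Their main result, Theorem 2 of that paper, concerns a three-stage estimator that ends with one step of Fisher scoring. Its proof is long, in large part because the information matrix is singular, depends on the data, and has blocks of different orders of magnitude.

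We prove the theorem without studying that matrix in any detail. The scoring step satisfies one linear equation for every direction in the parameter space. A direction within a single network bounds the error of that network's own factor. The least favorable direction of semiparametric theory then bounds the error of the shared factor. The preceding stages are handled by contraction and elementary perturbation arguments. No result of \citet{tsh} is assumed. Apart from textbook linear algebra, the only outside result used is the matrix Bernstein inequality, which we state in full.

Section \ref{sec:model} describes the model and the obstacles that a proof must overcome. Section \ref{sec:est} recalls the estimator and discusses related works. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} comments on their scope. Complete proofs are in the Supplementary Material, which follows the references.

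The following notation is used throughout. We put $L=\log(nT)$. We write $g\lesssim h$ or $g=O(h)$ if $|g|\le Ch$ for a constant $C$, and $g\asymp h$ if $g\lesssim h\lesssim g$. We write $g\ll h$ if $g/h\to0$ as $n\to\infty$. For a matrix $X$, the symbols $\Fn X$, $\On X$, $\Rn X$ and $\Mn X$ denote its Frobenius norm, operator norm, largest row norm and largest absolute entry, and $\sigma_i(X)$ is its $i$-th largest singular value. The trace inner product is $\langle\cdot,\cdot\rangle$, the entrywise product is $\circ$, and scalar functions act on matrices entrywise. With $Q$ ranging over orthogonal matrices, let
\[
\dist(X',X)=\min_Q\Fn{X'-XQ},\qquad \dist_{2\to\infty}(X',X)=\min_Q\Rn{X'-XQ}.
\]

\section{Model for heterogeneous networks}\label{sec:model}

\subsection{Shared and network-specific factors}

The data are symmetric $n\times n$ matrices $A_1,\dots,A_T$. The entries $A_{t,ij}$ with $i\le j$ are independent and follow a fixed natural exponential family, with log-likelihood $l(\theta;x)=\theta x-\nu(\theta)$ and mean function $\mu=\nu'$. The parameter of $A_{t,ij}$ is the $(i,j)$ entry of
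\[
\Theta_t=Y_tY_t^\top=ZZ^\top+W_tW_t^\top,\qquad Y_t=[Z,W_t],
\]
where $Z\in\R^{n\times k}$ and $W_t\in\R^{n\times k_t}$. The dimensions are known, and $d_t=k+k_t$ is at most a constant $d_{\max}$. Blocks of dimension zero are omitted. A star marks the true parameters, and $E_t=A_t-\mu(\Theta_t^\star)$ denotes the noise.

\subsection{Oracle rates and challenges}

Each row of $W_t^\star$ affects $n$ edges and each row of $Z^\star$ affects $nT$ edges. The benchmarks for the squared errors, summed over rows, are therefore $1$ and $1/T$. Three difficulties arise, and we treat them as follows.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item \textit{The information matrix is singular.} The factors are identified only up to rotation. After a suitable rotation of the truth, however, the product of each transposed initial factor with the corresponding final error is symmetric. This is all that we need to know about the singularity.
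\item \textit{The two errors are coupled.} The larger errors in the $W_t$ could mask the error in $Z$. We use a direction that is orthogonal, in the information inner product, to every change of the $W_t$. Their errors then cancel to first order.
\item \textit{The factors are correlated.} Enough information about $Z$ must remain after this orthogonalization. We show this by averaging the projections onto the column spaces of the $W_t^\star$.
\end{enumerate}

\section{Estimation of the latent spaces}\label{sec:est}

The estimator in this section is that of \citet{tsh}, in the version to which their Theorem 2 applies. In particular, the gradient steps of the last stage use their pseudo-likelihood.

Let $\mathcal P_M$ be the Euclidean projection onto $\{X:\Rn X\le M\}$, which acts on each row separately. For a symmetric matrix $B$, let $\mathcal S_p(B)=U\Lambda_+^{1/2}$. Here the diagonal matrix $\Lambda_+$ contains the positive parts of the $p$ largest eigenvalues of $B$, and $U$ contains the corresponding orthonormal eigenvectors.

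\subsection{Individual estimation}

Form $\tilde A_t$ by keeping the singular values of $A_t$ that exceed $\tau_0$. Clip its entries to the interval $\mu([-2M_1^2,2M_1^2])$, with $M_1$ as in Condition \ref{c:truth} below, and apply $\mu^{-1}$ to obtain $\tilde\Theta_t$. Set $Y_t^0=\mathcal S_{d_t}(\tilde\Theta_t)$. (The original algorithm first projects $\tilde\Theta_t$ onto the positive semidefinite cone, which does not change $Y_t^0$.) Then iterate
\begin{equation}\label{eq:pgd}
Y_t^{r+1}=\mathcal P_{2M_1}\Big[Y_t^r+\frac\eta n\big\{A_t-\mu(Y_t^rY_t^{r\top})\big\}Y_t^r\Big],
\end{equation}
and put $\mathring Y_t=Y_t^R$.

\subsection{Shared space hunting}

For $t<s$, let $N_{ts}=[\mathring Y_t,\mathring Y_s]$, and accept the pair $(t,s)$ if $\sigma_1(N_{ts})\le\tau_1\sigma_{k+k_t+k_s}(N_{ts})$. Let $V_{ts}$ contain the right singular vectors for the $k$ smallest singular values of $N_{ts}$. Let $F$ be the average, over accepted pairs, of
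\[
F_{ts}=\tfrac12[\mathring Y_t,-\mathring Y_s]V_{ts}V_{ts}^\top[\mathring Y_t,-\mathring Y_s]^\top .
\]
Put $\mathring Z=\mathcal S_k(F)$ and $\mathring W_t=\mathcal S_{k_t}(\mathring Y_t\mathring Y_t^\top-F)$.

\subsection{Likelihood-based refinement}

Start from $Z^0=\mathring Z$ and $W_t^0=\mathring W_t$. With $G_t^r=A_t-\mu(Z^r\mathring Z^\top+W_t^r\mathring W_t^\top)$, iterate
\begin{equation}\label{eq:pseudo}
Z^{r+1}=\mathcal P_{M_1}\Big[Z^r+\frac{\eta}{nT}\sum_{t=1}^TG_t^r\mathring Z\Big],\qquad
W_t^{r+1}=\mathcal P_{M_1}\Big[W_t^r+\frac\eta nG_t^r\mathring W_t\Big],
\end{equation}
and put $\check Z=Z^R$ and $\check W_t=W_t^R$. Regard $v=(Z,W_1,\dots,W_T)$ as a vector. Let $\dot\ell(v)$ and $I(v)$ be the gradient and the Fisher information of $\ell(v)=\sum_t\sum_{i\le j}l(\Theta_{t,ij};A_{t,ij})$. The final estimator $\hat v=(\hat Z,\hat W_1,\dots,\hat W_T)$ is
\begin{equation}\label{eq:onestep}
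\hat v=\check v+I(\check v)^+\dot\ell(\check v),
\end{equation}
where $+$ denotes the Moore--Penrose inverse.

\begin{condition}\label{c:tuning}
The tuning parameters satisfy $\sqrt{nL}\ll\tau_0\lesssim\sqrt n\,L$, $1\ll\tau_1\lesssim\sqrt{\log n}$ and $R\gg L$, and $\eta>0$ is a sufficiently small constant. The values of $\eta$ and $R$ in \eqref{eq:pgd} and \eqref{eq:pseudo} may differ.
\end{condition}

\subsection{Related works}

The closest work is \citet{tsh}, whose proof is the only earlier one known to us. We keep its overall order: Frobenius bounds, then rowwise bounds, then the scoring step. We also borrow four of its devices. These are the explicit null vectors in the hunting stage, the weighting of the row errors across networks, the change of rotation before the last step, and the use of Procrustes symmetry to exclude null directions. The main difference lies in the analysis of \eqref{eq:onestep}. For the earlier stages, our arguments are shorter forms of known ones. Table \ref{tab} compares the two proofs.

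\begin{table}[ht]
\caption{Comparison of the two proofs.}\label{tab}
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{2.9cm}|p{6.5cm}|p{5.5cm}}
\hline
Task & \citet{tsh} & This paper\\ \hline
Gradient iterations & Three recursions for squared errors, each with a four-term decomposition & Two contraction bounds and the triangle inequality\\
Information bound & Eigenbases of the diagonal blocks, bounds on off-diagonal blocks, rank and range of $I(v)$ & An average of projections\\
Shared factor & Integrated Hessian and perturbation of the pseudo-inverse & The normal equations in one direction\\
Individual factors & A block identity for the pseudo-inverse and a second error decomposition & The normal equations in another direction\\ \hline
\end{tabular}
\end{table}

The other ingredients also have a history. The least squares form of Fisher scoring is classical \citep{nelder}, and \citet{zilber} study minimum-norm Gauss--Newton steps for low-rank recovery. Projecting out the nuisance tangent space is the usual construction of the efficient score \citep{bickel}, which \citet{he} apply to longitudinal networks. \citet{yang} use the norm of an averaged projection to measure the alignment of individual subspaces. Our treatment of thresholding follows ideas of \citet{chatterjee} and \citet{xu}, and that of \eqref{eq:pgd} follows \citet{chen} and \citet{ma}. Lemma \ref{l:geom}(b) is Lemma 5.4 of \citet{tu} with a weaker constant.

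More recently, \citet{tsh26} developed likelihood inference for a single network, again using Procrustes symmetry. \citet{liu} and \citet{xie} developed inference for multilayer models with common latent positions and layer-specific interaction matrices. These papers concern different models and estimators from the ones considered here.

\section{Theory for estimating latent spaces}\label{sec:theory}

We work under the conditions of \citet{tsh}.

\begin{condition}\label{c:truth}
There are positive constants $M_1,M_2,M_3$ such that
(i) $\Rn{Z^\star}\le M_1$ and $\Rn{W_t^\star}\le M_1$ for all $t$;
(ii) $\sigma_{\min}^2(Y_t^\star)\ge M_2n$ for all $t$;
(iii) $\sigma_{\min}^2([Z^\star,W_t^\star,W_s^\star])\ge M_3n$ for some $t<s$.
\end{condition}

\begin{condition}\label{c:edge}
The function $\nu$ is three times differentiable, and there are positive constants $\kappa_1,\kappa_2,\kappa_3,b$ such that
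(i) $\kappa_1\le\mu'(\theta)\le\kappa_2$ and $|\mu''(\theta)|\le\kappa_3$ for $|\theta|\le2M_1^2$;
(ii) $\mathbb E|E_{t,ij}|^m\le\operatorname{var}(E_{t,ij})\,b^{m-2}m!/2$ for all $t,i,j$ and all integers $m\ge2$.
\end{condition}

\begin{remark}\label{r:range}
The iterations \eqref{eq:pgd} and \eqref{eq:pseudo} may evaluate $\mu$ outside $[-2M_1^2,2M_1^2]$, so the estimator presupposes that $\mu$ is defined there. We take $\nu$ to be defined on $\R$. Then $\mu'$ is continuous and is the variance of a nondegenerate law, so $\mu'\asymp1$ on every fixed compact interval. For a family with a smaller parameter set, $\mu$ may be continued beyond $[-2M_1^2,2M_1^2]$ by any $C^1$ function with positive derivative. The proofs are unchanged.
\end{remark}

Fix $\varepsilon>0$. Constants may depend on $\varepsilon$, $\nu$, $d_{\max}$ and the constants in the conditions, but not on $n$ or $T$. Every statement below assumes that
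\begin{equation}\label{eq:regime}
L^5/n\le c_\varepsilon
\end{equation}
for a sufficiently small constant $c_\varepsilon>0$. This forces $n$ to be large. Lemma \ref{l:noise} provides a single event $\mathcal E$ of probability at least $1-(nT)^{-\varepsilon}$, and the rest of the analysis is deterministic on that event. We begin with the first two stages.

\begin{theorem}\label{t:init}
Assume Conditions \ref{c:tuning}--\ref{c:edge} and \eqref{eq:regime}. On $\mathcal E$, for all $t$,
\[
\dist(\mathring Y_t,Y_t^\star)\lesssim\sqrt L,\qquad \dist(\mathring Z,Z^\star)+\dist(\mathring W_t,W_t^\star)\lesssim L .
\]
Moreover, $\Rn{[\mathring Z,\mathring W_t]}$ is bounded by a constant depending only on $M_1$ and $M_2$.
\end{theorem}

The pseudo-likelihood iterations turn these bounds into rowwise bounds.

\begin{proposition}\label{p:rows}
Assume Conditions \ref{c:tuning}--\ref{c:edge} and \eqref{eq:regime}. On $\mathcal E$, for all $t$,
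\[
\dist_{2\to\infty}(\check Z,Z^\star)+\dist_{2\to\infty}(\check W_t,W_t^\star)\lesssim\sqrt{L^3/n}.
\]
\end{proposition}

The last step requires that the individual factors are not too strongly aligned with one another.

\begin{condition}\label{c:spread}
The matrix $W^\star=[W_1^\star,\dots,W_T^\star]$ satisfies $\On{W^\star}^2/(nT)\le M_2^2/(8M_1^2)$.
\end{condition}

\begin{proposition}\label{p:step}
Assume Conditions \ref{c:truth}--\ref{c:spread} and \eqref{eq:regime}. There is a constant $\delta_0>0$ for which the following holds on $\mathcal E$. Let $\check Z,\check W_1,\dots,\check W_T$ be any matrices, possibly depending on the data, whose rows have norm at most $M_1$. Suppose that each is within $\delta\le\delta_0$ of its true value in $\dist_{2\to\infty}$. Then the update \eqref{eq:onestep} satisfies
\[
\dist(\hat Z,Z^\star)\lesssim\sqrt{L/T}+\delta\sqrt L+\sqrt n\,\delta^2,\qquad
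\max_t\dist(\hat W_t,W_t^\star)\lesssim\sqrt L+\sqrt n\,\delta^2 .
\]
\end{proposition}

The two propositions give the main theorem.

\begin{theorem}\label{t:main}
Assume Conditions \ref{c:tuning}--\ref{c:spread}, and let $(\hat Z,\hat W_1,\dots,\hat W_T)$ be the estimator of Section \ref{sec:est}. For every $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon>0$ such that, if $\log^5(nT)/n\le c_\varepsilon$, then with probability at least $1-(nT)^{-\varepsilon}$,
\[
\dist^2(\hat Z,Z^\star)\le C_\varepsilon\Big\{\frac{\log(nT)}T+\frac{\log^6(nT)}n\Big\},\qquad
\max_t\dist^2(\hat W_t,W_t^\star)\le C_\varepsilon\log(nT).
\]
\end{theorem}

\begin{remark}
Theorem 2 of \citet{tsh} assumes $L^\varsigma/n\le c_\varepsilon$ with $\varsigma=\max\{d_{\max}+2,8\}$. It bounds $\dist^2(\hat Z,Z^\star)$ by $C_\varepsilon\max\{1/T,1/n\}L^8$ and gives the same bound as above for the $\hat W_t$. Since $L\ge1$, it follows from Theorem \ref{t:main}.
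\end{remark}

\section{Discussions}\label{sec:disc}

The proof shows where the two terms in the shared error come from. The term of order $1/T$ is the noise in the efficient score. The term of order $1/n$ collects the second-order errors of linearizing at the initial estimate.

It also isolates the role of Condition \ref{c:spread}. Let $P_t$ be the orthogonal projection onto the column space of $W_t^\star$, and put
\begin{equation}\label{eq:gamma}
\gamma=\Big\|\frac1T\sum_{t=1}^TP_t\Big\|_{\mathrm{op}}.
\end{equation}
The condition is used only to show that $\gamma\le1/8$, and any constant bound below $1/2$ would serve. For example, Case (B) in the simulations of \citet{tsh} has $\gamma=0.3+0.7/T$ with $T\ge5$. It violates Condition \ref{c:spread} but meets this weaker requirement. In their Case (C), $\gamma$ tends to $1$ as $T$ grows, and our argument does not apply.

\begin{thebibliography}{99}\small

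\bibitem[Bickel et~al.(1993)]{bickel}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y., and Wellner, J.~A. (1993).
\emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

\bibitem[Chatterjee(2015)]{chatterjee}
Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding.
\emph{Ann. Stat.}, 43(1):177--214.

\bibitem[Chen and Wainwright(2015)]{chen}
Chen, Y. and Wainwright, M.~J. (2015). Fast low-rank estimation by projected gradient descent: General statistical and algorithmic guarantees. arXiv:1509.03025.

\bibitem[He et~al.(2025)]{he}
He, Y., Sun, J., Tian, Y., Ying, Z., and Feng, Y. (2025). Semiparametric modeling and analysis for longitudinal network data. arXiv:2308.12227.

\bibitem[Hoff et~al.(2002)]{hoff}
Hoff, P.~D., Raftery, A.~E., and Handcock, M.~S. (2002). Latent space approaches to social network analysis.
\emph{J. Am. Stat. Assoc.}, 97(460):1090--1098.

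\bibitem[Kivel\"a et~al.(2014)]{kivela}
Kivel\"a, M., Arenas, A., Barthelemy, M., Gleeson, J.~P., Moreno, Y., and Porter, M.~A. (2014). Multilayer networks.
\emph{J. Complex Netw.}, 2(3):203--271.

\bibitem[Liu et~al.(2026)]{liu}
Liu, Z., Xu, G., and Zhang, H. (2026). Unfolding and fusion: Debiased inference for generalized multilayer latent space models. arXiv:2602.19129.

\bibitem[Ma et~al.(2020)]{ma}
Ma, Z., Ma, Z., and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates.
\emph{J. Mach. Learn. Res.}, 21(4):1--67.

\bibitem[MacDonald et~al.(2022)]{macdonald}
MacDonald, P.~W., Levina, E., and Zhu, J. (2022). Latent space models for multiplex networks with shared structure.
\emph{Biometrika}, 109(3):683--706.

\bibitem[Nelder and Wedderburn(1972)]{nelder}
Nelder, J.~A. and Wedderburn, R.~W.~M. (1972). Generalized linear models.
\emph{J. R. Stat. Soc. (Series A)}, 135(3):370--384.

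\bibitem[Tian et~al.(2024)]{tsh}
Tian, Y., Sun, J., and He, Y. (2024). Efficient analysis of latent spaces in heterogeneous networks. arXiv:2412.02151.

\bibitem[Tian et~al.(2026)]{tsh26}
Tian, Y., Sun, J., and He, Y. (2026). Bridging theory and practice: Statistical inference for latent space models of networks. arXiv:2605.08677.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12(4):389--434.

\bibitem[Tu et~al.(2016)]{tu}
Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow.
In \emph{Proc. ICML}, volume 48, pages 964--973.

\bibitem[Xie and Huang(2026)]{xie}
Xie, F. and Huang, H.-H. (2026). Subspace inference for multilayer latent space networks: Intrinsic geometry and one-step estimator. arXiv:2611.26985.

\bibitem[Xu(2017)]{xu}
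Xu, J. (2017). Rates of convergence of spectral methods for graphon estimation. arXiv:1709.03183.

\bibitem[Yang and Ma(2025)]{yang}
Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336.

\bibitem[Zilber and Nadler(2021)]{zilber}
Zilber, P. and Nadler, B. (2021). GNMR: A provable one-line algorithm for low rank matrix recovery. arXiv:2106.12933.

\end{thebibliography}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large\bfseries Supplementary Material\end{center}

\paragraph{Notation.}
For $X,U\in\R^{n\times p}$, write $J_XU=XU^\top+UX^\top$. This matrix has rank at most $2p$, and $\Fn{J_XU}\le2\On X\Fn U$. We have $J_{[Z,W]}[U,U']=J_ZU+J_WU'$ and
\begin{equation}\label{eq:quad}
J_Y\Delta=YY^\top-XX^\top+\Delta\Delta^\top\qquad\text{when }\Delta=Y-X.
\end{equation}
For symmetric matrices, let $(B,B')=\sum_{i\le j}B_{ij}B'_{ij}$, so that $\Fn B^2/2\le(B,B)\le\Fn B^2$.

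To \emph{align} $X$ with $X'$ is to replace $X$ by a rotation $XQ$ attaining $\dist(X',X)$. By the solution of the orthogonal Procrustes problem, $X^\top X'$ is then symmetric and positive semidefinite. Condition \ref{c:truth} places all singular values of $Y_t^\star$, $Z^\star$ and $W_t^\star$ between $\sqrt{M_2n}$ and $M_1\sqrt{2n}$. We use this without further comment.

\section{Preliminary Lemmas}

\begin{lemma}\label{l:geom}
Let $X,X',U\in\R^{n\times p}$, and suppose that $\sigma=\sigma_p(X)>0$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] If $X^\top U$ is symmetric, then $\Fn{J_XU}\ge\sqrt2\,\sigma\Fn U$. The matrix $X^\top U$ is symmetric whenever $U\perp\ker J_X$.
\item[(b)] $\Fn{X'X'^\top-XX^\top}\ge\sigma\dist(X',X)/\sqrt2$.
\item[(c)] If $B$ is symmetric and $\Fn{B-XX^\top}\le\sigma^2/2$, then
\[
\dist(\mathcal S_p(B),X)\le2\sqrt2\,\Fn{B-XX^\top}/\sigma,\qquad \Rn{\mathcal S_p(B)}\le\sqrt{2n}\,\Mn B/\sigma .
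\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\Fn{J_XU}^2=2\Fn{XU^\top}^2+2\operatorname{tr}\{(X^\top U)^2\}$, and the trace is nonnegative when $X^\top U$ is symmetric. The second claim holds because $X\Omega\in\ker J_X$ for every skew-symmetric $\Omega$.

(b) Align $X$ with $X'$, and put $S=X'+X$ and $\Delta=X'-X$. Then $S^\top\Delta$ is symmetric, $S^\top S\succeq X^\top X$, and $X'X'^\top-XX^\top=J_S\Delta/2$. Apply (a).

(c) Let $X'=\mathcal S_p(B)=U\Lambda_+^{1/2}$. By Weyl's inequality, the $p$ largest eigenvalues of $B$ are at least $\sigma^2/2$ and the others have modulus at most $\sigma^2/2$. Thus $X'X'^\top$ is a best rank-$p$ approximation of $B$, and $\Fn{X'X'^\top-XX^\top}\le2\Fn{B-XX^\top}$. Now apply (b). The row bound follows from $X'=BU\Lambda_+^{-1/2}$.
\end{proof}

We next construct the least favorable direction. Put $D_t=\mu'(\Theta_t^\star)$. For $U\in\R^{n\times k}$, let $K_tU$ be the residual of $J_{Z^\star}U$ after orthogonal projection onto the range of $J_{W_t^\star}$, in the inner product $(D_t\circ B,B')$. Thus $K_t$ is a deterministic linear map, and
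\begin{equation}\label{eq:orth}
(D_t\circ J_{W_t^\star}U',K_tU)=0\qquad\text{for all }U,U'.
\end{equation}

\begin{lemma}\label{l:eff}
Assume Conditions \ref{c:truth} and \ref{c:edge}, and let $U\in\R^{n\times k}$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] There are matrices $U_t$ with $K_tU=J_{Y_t^\star}[U,U_t]$ and $\Fn{U_t}\lesssim\Fn U$.
\item[(b)] Under Condition \ref{c:spread}, $\sum_t\Fn{K_tU}^2\ge\frac34T\Fn{J_{Z^\star}U}^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write the projection of $J_{Z^\star}U$ as $-J_{W_t^\star}U_t$ with $U_t\perp\ker J_{W_t^\star}$. The weighted norm is equivalent to the Frobenius norm, so Lemma \ref{l:geom}(a) gives
\[
\sqrt n\Fn{U_t}\lesssim\Fn{J_{W_t^\star}U_t}\lesssim\Fn{J_{Z^\star}U}\lesssim\sqrt n\Fn U .
\]

(b) Let $S=J_{Z^\star}U$, and let $P_t$ and $\gamma$ be as in \eqref{eq:gamma}. Multiplication by $\mathrm I-P_t$ on both sides annihilates $J_{W_t^\star}U_t$. Hence
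\[
\sum_t\Fn{K_tU}^2\ge\sum_t\Fn{(\mathrm I-P_t)S(\mathrm I-P_t)}^2
\ge\sum_t\big(\Fn S^2-2\Fn{P_tS}^2\big)\ge(1-2\gamma)T\Fn S^2 .
\]
Since $P_t\preceq W_t^\star W_t^{\star\top}/(M_2n)$, Condition \ref{c:spread} gives $\gamma\le M_2/(8M_1^2)$. This is at most $1/8$, because each column of $Y_t^\star$ has squared norm between $M_2n$ and $M_1^2n$.
\end{proof}

\begin{lemma}\label{l:noise}
Assume Conditions \ref{c:truth} and \ref{c:edge} and \eqref{eq:regime}. There is an event $\mathcal E$ of probability at least $1-(nT)^{-\varepsilon}$ on which, for all $t$ and all $U\in\R^{n\times k}$,
\begin{equation}\label{eq:noise}
\On{E_t}\lesssim\sqrt{nL},\qquad \Rn{E_tY_t^\star}\lesssim\sqrt{nL},\qquad
\Big|\sum_{s=1}^T(E_s,K_sU)\Big|\lesssim n\sqrt{TL}\,\Fn U .
\end{equation}
\end{lemma}

\begin{proof}
Theorem 6.2 of \citet{tropp} states the following. Let $X_a$ be finitely many independent, centered, symmetric $p\times p$ random matrices. Suppose that $\mathbb EX_a^m\preceq(m!/2)\beta^{m-2}\Sigma_a$ for all integers $m\ge2$, where $\Sigma_a\succeq0$. Then for $x\ge0$,
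\[
\Pr\Big\{\lambda_{\max}\Big(\sum_aX_a\Big)\ge x\Big\}\le p\exp\Big\{\frac{-x^2/2}{\On{\sum_a\Sigma_a}+\beta x}\Big\}.
\]
We take $X_a=\pm\xi_aB_a$, where the $\xi_a$ are distinct noise entries $E_{t,ij}$ with $i\le j$, and the $B_a$ are deterministic symmetric matrices of order $p\le n$ and norm $O(1)$. Condition \ref{c:edge} allows $\beta=O(1)$ and $\Sigma_a=\kappa_2B_a^2$. If $\On{\sum_aB_a^2}\lesssim N$ and $N\ge L$, it follows that $\On{\sum_a\xi_aB_a}\lesssim\sqrt{NL}$ except with probability $(nT)^{-\varepsilon-2}$.

Apply this to each $E_t$, for which $\sum_aB_a^2=n\mathrm I$, and to each entry of $E_tY_t^\star$, with $p=1$ and $N=n$. Apply it also to $\sum_s(E_s,K_sU)$ for each of the $nk$ standard basis matrices $U$. By Lemma \ref{l:eff}(a), $\Mn{K_sU}\lesssim1$ and $\Fn{K_sU}^2\lesssim n$, so here $p=1$ and $N=nT$. The Cauchy--Schwarz inequality extends this last bound to all $U$, at the cost of a factor $\sqrt{nk}\,\Fn U$. A union bound over these $O(nT)$ events completes the proof.
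\end{proof}

Replacing $Z^\star$ and $W_t^\star$ by rotations $Z^\star Q$ and $W_t^\star Q_t$ changes $K_tU$ to $K_t(UQ^\top)$. It therefore preserves \eqref{eq:noise}, as well as Conditions \ref{c:truth}--\ref{c:spread}. From now on we work on $\mathcal E$, and we may rotate the true factors in a way that depends on the data.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{t:init}}

In Steps 1 and 2 we fix $t$ and drop it from the notation.

\paragraph{Step 1: Thresholding.}
Let $\alpha>0$ be a small constant, to be chosen in Step 2, and let $M=\mu(\Theta^\star)$. Round the rows of $Y^\star$ to a sufficiently fine finite net of the ball of radius $\sqrt2M_1$, and let $B$ be the resulting mean matrix. Then $\Fn{M-B}\le\alpha n$. The matrix $B$ has at most $q$ distinct rows, and hence rank at most $q$, where the constant $q$ is the size of the net.

By \eqref{eq:noise} and Condition \ref{c:tuning}, $\On E\le\tau_0/2$. Thus $\On{\tilde A-M}\le2\tau_0$, and the rank of $\tilde A$ is at most the number of singular values of $M$ above $\tau_0/2$. That number is at most $q+4\alpha^2n^2/\tau_0^2$, because $\sum_{i>q}\sigma_i^2(M)\le\alpha^2n^2$ by the Eckart--Young theorem. The same theorem, applied to $\tilde A-M$ and its approximation $\tilde A-B$, gives
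\[
\Fn{\tilde A-M}^2\le\operatorname{rank}(\tilde A-B)\On{\tilde A-M}^2+\alpha^2n^2
\le8q\tau_0^2+17\alpha^2n^2\le18\alpha^2n^2 .
\]
The last inequality uses $\tau_0^2\lesssim nL^2$ and \eqref{eq:regime}. Clipping does not increase the error, so $\Fn{\tilde\Theta-\Theta^\star}\le5\alpha n/\kappa_1$. Also $\Mn{\tilde\Theta}\le2M_1^2$. Lemma \ref{l:geom}(c) now gives $\dist(Y^0,Y^\star)\le C\alpha\sqrt n$ and $\Rn{Y^0}\le C$, where $C$ depends only on $\kappa_1$, $M_1$ and $M_2$.

\paragraph{Step 2: Gradient descent.}
Let $Y$ be any iterate of \eqref{eq:pgd}. Its rows are bounded, by Step 1 or by the projection. For this step only, align $Y^\star$ with $Y$, and put
\[
\Delta=Y-Y^\star,\qquad e=\Fn\Delta,\qquad S=YY^\top-\Theta^\star,\qquad G=\mu(YY^\top)-\mu(\Theta^\star).
\]
We have $\Fn S\asymp\sqrt n\,e$, the lower bound being Lemma \ref{l:geom}(b). Remark \ref{r:range} gives $\langle G,S\rangle\gtrsim ne^2$ and $\Fn G\lesssim\sqrt n\,e$. By \eqref{eq:quad},
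\[
\Big\|\Delta-\frac\eta nGY\Big\|_{\mathrm F}^2
=e^2-\frac\eta n\langle G,S+\Delta\Delta^\top\rangle+\frac{\eta^2}{n^2}\Fn{GY}^2
\le\Big(1-c\eta+C\eta\frac e{\sqrt n}+C\eta^2\Big)e^2,
\]
where $c,C>0$ depend only on $\nu$, $M_1$ and $M_2$. Let $c_0=c/(4C)$. If $\eta\le c_0$ and $e\le c_0\sqrt n$, the right side is at most $\rho^2e^2$ for a constant $\rho\in(0,1)$.

The projection in \eqref{eq:pgd} is nonexpansive and fixes $Y^\star$. The next iterate is therefore within
\[
\rho e+\eta\Fn{EY}/n\le\rho e+O(\sqrt L)
\]
of $Y^\star$. By \eqref{eq:regime}, this is again at most $c_0\sqrt n$. Choose $\alpha$ so that $\dist(Y^0,Y^\star)\le c_0\sqrt n$. Induction and $R\gg L$ then give $\dist(\mathring Y,Y^\star)\lesssim\rho^R\sqrt n+\sqrt L\lesssim\sqrt L$.

\paragraph{Step 3: Hunting.}
Rotating the $\mathring Y_t$ changes neither the accepted pairs nor the matrices $F_{ts}$ and $\mathring Y_t\mathring Y_t^\top$. We may thus assume that $\Fn{\mathring Y_t-Y_t^\star}\lesssim\sqrt L$ for all $t$, so that $\sigma_1(N_{ts})\asymp\sqrt n$. Write $m=k+k_t+k_s$. For the pair in Condition \ref{c:truth}(iii), the matrix $[Y_t^\star,Y_s^\star]$ contains the columns of $[Z^\star,W_t^\star,W_s^\star]$. Hence $\sigma_m(N_{ts})\ge\sqrt{M_3n}-O(\sqrt L)$, and this pair is accepted because $\tau_1\gg1$.

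Now take any accepted pair. It satisfies $\sigma_m(N_{ts})\gtrsim\sqrt n/\tau_1\gtrsim\sqrt{n/L}$. Let $V=V_{ts}$, and let $V^\star=2^{-1/2}[\mathrm I_k,0,-\mathrm I_k,0]^\top$, with blocks of widths $k,k_t,k,k_s$. Then $[Y_t^\star,Y_s^\star]V^\star=0$, and so
\[
\Fn{VV^\top-V^\star V^{\star\top}}=\sqrt2\,\Fn{(\mathrm I-VV^\top)V^\star}
\le\frac{\sqrt2\,\Fn{N_{ts}V^\star}}{\sigma_m(N_{ts})}\lesssim\frac L{\sqrt n}.
\]
Since $[Y_t^\star,-Y_s^\star]V^\star=\sqrt2Z^\star$, we obtain
\[
\Fn{F_{ts}-Z^\star Z^{\star\top}}\lesssim n\cdot L/\sqrt n+\sqrt{nL}\lesssim\sqrt n\,L .
\]
Averaging gives the same bound for $F-Z^\star Z^{\star\top}$, and hence for $\mathring Y_t\mathring Y_t^\top-F-W_t^\star W_t^{\star\top}$. The entries of $F$ and of $\mathring Y_t\mathring Y_t^\top$ are at most $4M_1^2$ in modulus, because $\Rn{\mathring Y_t}\le2M_1$ for all $t$. Lemma \ref{l:geom}(c) gives the remaining claims. \qed

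\subsection{Proof of Proposition \ref{p:rows}}

Put $\delta=\sqrt{L^3/n}$. Align $Z^\star$ with $\mathring Z$ and each $W_t^\star$ with $\mathring W_t$, and let $X_t=[\mathring Z,\mathring W_t]$. By Theorem \ref{t:init}, $X_t$ has bounded rows and $\Fn{X_t-Y_t^\star}\lesssim L$. In particular, $\sigma_{\min}^2(X_t)\ge M_2n/2$.

Fix a node $i$, and let $e_i$ be the $i$-th standard basis vector. Let $y_t^r=(z^r,w_t^r)$ and $y_t^\star=(z^\star,w_t^\star)$ be the $i$-th rows of $[Z^r,W_t^r]$ and $Y_t^\star$, viewed as column vectors. Define
\[
\phi_t(y)=y+\frac\eta nX_t^\top\{A_te_i-\mu(X_ty)\}.
\]
In row $i$, the iteration \eqref{eq:pseudo} computes $\phi_t(y_t^r)$ for every $t$, replaces the $z$-parts by their average over $t$, and projects each part onto the ball of radius $M_1$.

All the $y_t^r$ and $y_t^\star$ lie in a ball whose radius depends only on $M_1$ and $M_2$. On that ball, the Jacobian $\mathrm I-(\eta/n)X_t^\top\operatorname{diag}\{\mu'(X_ty)\}X_t$ of $\phi_t$ is symmetric, with eigenvalues in $[1-C\eta,1-c\eta]$. For small $\eta$, the map $\phi_t$ is therefore a contraction there, with a constant factor $\rho\in(0,1)$. Moreover, by \eqref{eq:noise},
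\[
\frac n\eta\{\phi_t(y_t^\star)-y_t^\star\}
=Y_t^{\star\top}E_te_i+(X_t-Y_t^\star)^\top E_te_i+X_t^\top\{\mu(Y_t^\star y_t^\star)-\mu(X_ty_t^\star)\}
\]
has norm $O(\sqrt{nL}+L\sqrt{nL}+\sqrt n\,L)=O(n\delta)$. Hence
\[
\|\phi_t(y_t^r)-y_t^\star\|_2\le\rho\|y_t^r-y_t^\star\|_2+O(\delta).
\]

Let $a_r=(T^{-1}\sum_t\|y_t^r-y_t^\star\|_2^2)^{1/2}$ and $b_r=\max_t\|w_t^r-w_t^\star\|_2$. Averaging the $z$-parts cannot increase their mean squared distance from $z^\star$, and projecting cannot increase any distance from the truth. Since also $\|z^r-z^\star\|_2\le a_r$, we get
\[
a_{r+1}\le\rho a_r+O(\delta),\qquad b_{r+1}\le\rho(a_r+b_r)+O(\delta).
\]
As $a_0+b_0\lesssim1$ and $R\gg L$, it follows that $a_R+b_R\lesssim(R+1)\rho^R+\delta\lesssim\delta$, uniformly in $i$. \qed

\subsection{Proof of Proposition \ref{p:step}}

\paragraph{Step 1: Alignment.}
Rotate $Z^\star$ so that $\Rn{\check Z-Z^\star}\le\delta$. If $Q$ attains $\dist(\check Z,Z^\star)$, then $\Fn{Z^\star(Q-\mathrm I)}\le2\sqrt n\,\delta$, and so $\Fn{Q-\mathrm I}\lesssim\delta$. Aligning $Z^\star$ with $\check Z$ thus moves each row by $O(\delta)$. The same holds for $W_t^\star$ and $\check W_t$. Make these alignments, and put
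\[
\check Y_t=[\check Z,\check W_t],\qquad \Delta_t=\check Y_t-Y_t^\star,\qquad
\check\Theta_t=\check Y_t\check Y_t^\top,\qquad \check D_t=\mu'(\check\Theta_t).
\]
The entries of $\check\Theta_t$ lie in $[-2M_1^2,2M_1^2]$, and
\begin{equation}\label{eq:close}
\Rn{\Delta_t}+\Mn{\check\Theta_t-\Theta_t^\star}+\Mn{\check D_t-D_t}\lesssim\delta,\qquad
\Fn{\Delta_t}\lesssim\sqrt n\,\delta .
\end{equation}
For small $\delta_0$, the singular values of $\check Y_t$ are therefore of order $\sqrt n$. It suffices to bound
\[
H=\hat Z-Z^\star\qquad\text{and}\qquad H_t=\hat W_t-W_t^\star .
\]
Write $h=\Fn H$.

\paragraph{Step 2: The normal equations.}
For a direction $u=(U,U_1,\dots,U_T)$, the chain rule gives
\[
u^\top\dot\ell(\check v)=\sum_t\big(A_t-\mu(\check\Theta_t),J_{\check Y_t}[U,U_t]\big),\qquad
u^\top I(\check v)u=\sum_t\big(\check D_t\circ J_{\check Y_t}[U,U_t],J_{\check Y_t}[U,U_t]\big).
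\]
Thus $u\in\ker I(\check v)$ exactly when $J_{\check Y_t}[U,U_t]=0$ for all $t$. This has two consequences.

First, by \eqref{eq:onestep}, $\hat v-\check v$ is orthogonal to this kernel. Hence $\hat Z-\check Z\perp\ker J_{\check Z}$, and $\check Z^\top(\hat Z-\check Z)$ is symmetric by Lemma \ref{l:geom}(a). By the alignment, so is $\check Z^\top(\check Z-Z^\star)$, and therefore so is their sum $\check Z^\top H$. Likewise $\check W_t^\top H_t$ is symmetric. Lemma \ref{l:geom}(a) gives
\begin{equation}\label{eq:lower}
\Fn{J_{\check Z}H}\gtrsim\sqrt n\,h,\qquad \Fn{J_{\check W_t}H_t}\gtrsim\sqrt n\,\Fn{H_t}.
\end{equation}

Second, $\dot\ell(\check v)$ is orthogonal to the kernel, so $I(\check v)(\hat v-\check v)=\dot\ell(\check v)$. Adding $I(\check v)(\check v-v^\star)$ to both sides shows that, for every $u$,
\begin{equation}\label{eq:normal}
\sum_t\big(\check D_t\circ J_{\check Y_t}[H,H_t],J_{\check Y_t}[U,U_t]\big)
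=\sum_t\big(E_t+\Xi_t,J_{\check Y_t}[U,U_t]\big).
\end{equation}
Here, by \eqref{eq:quad},
\[
\Xi_t=\mu(\Theta_t^\star)-\mu(\check\Theta_t)+\check D_t\circ(\check\Theta_t-\Theta_t^\star+\Delta_t\Delta_t^\top).
\]
Taylor's theorem and \eqref{eq:close} give $\Mn{\Xi_t}\lesssim\delta^2$. Also $(E_t,B)=\frac12\langle E_t+\operatorname{diag}(E_t),B\rangle$, where the diagonal part $\operatorname{diag}(E_t)$ has norm at most $\On{E_t}$. For symmetric $B$ of rank at most $2d_{\max}$, we conclude that
\begin{equation}\label{eq:rhs}
|(E_t,B)|\lesssim\sqrt{nL}\,\Fn B,\qquad |(\Xi_t,B)|\lesssim n\delta^2\Fn B .
\end{equation}

\paragraph{Step 3: An individual direction.}
Fix $t$. In \eqref{eq:normal}, take $U_t=H_t$ and set all other blocks of $u$ to zero. With $B=J_{\check W_t}H_t$, the equation and \eqref{eq:rhs} give
\[
\Fn B^2\lesssim(\check D_t\circ B,B)=(E_t+\Xi_t-\check D_t\circ J_{\check Z}H,B)
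\lesssim(\sqrt{nL}+n\delta^2+\sqrt n\,h)\Fn B .
\]
By \eqref{eq:lower},
\begin{equation}\label{eq:Ht}
\Fn{H_t}\lesssim g:=h+\sqrt L+\sqrt n\,\delta^2 .
\end{equation}

\paragraph{Step 4: The least favorable direction.}
In \eqref{eq:normal}, now take $U=H$ and the matrices $U_t$ given by Lemma \ref{l:eff}(a). Then
\[
J_{\check Y_t}[H,U_t]=K_tH+J_{\Delta_t}[H,U_t],\qquad
\Fn{K_tH}\lesssim\sqrt n\,h,\qquad \Fn{J_{\Delta_t}[H,U_t]}\lesssim\sqrt n\,\delta h .
\]
By \eqref{eq:rhs} and the last bound in \eqref{eq:noise}, the right side of \eqref{eq:normal} is at most a constant times
\begin{equation}\label{eq:right}
n\sqrt{TL}\,h+nTh\,(\delta\sqrt L+\sqrt n\,\delta^2).
\end{equation}

On the left side, replace $\check Y_t$ by $Y_t^\star$ and $\check D_t$ by $D_t$. By \eqref{eq:close} and \eqref{eq:Ht}, this changes each term by $O(n\delta gh)$. Since $J_{Y_t^\star}[H,H_t]=K_tH+J_{W_t^\star}(H_t-U_t)$, the orthogonality \eqref{eq:orth} removes $H_t$ from the resulting sum:
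\[
\sum_t\big(D_t\circ J_{Y_t^\star}[H,H_t],K_tH\big)=\sum_t(D_t\circ K_tH,K_tH)
\gtrsim T\Fn{J_{Z^\star}H}^2\gtrsim nTh^2 .
\]
The first inequality is Lemma \ref{l:eff}(b). The second follows from \eqref{eq:lower} and $\Fn{J_{\check Z-Z^\star}H}\lesssim\sqrt n\,\delta h$, for small $\delta_0$.

We may assume $h>0$. Comparing with \eqref{eq:right} and dividing by $nTh$, we obtain
\[
h\lesssim\sqrt{L/T}+\delta g+\sqrt n\,\delta^2 .
\]
For small $\delta_0$, the term $\delta h$ in $\delta g$ is absorbed by the left side. Thus $h\lesssim\sqrt{L/T}+\delta\sqrt L+\sqrt n\,\delta^2$, and \eqref{eq:Ht} gives $\Fn{H_t}\lesssim\sqrt L+\sqrt n\,\delta^2$ for every $t$. \qed

\subsection{Proof of Theorem \ref{t:main}}

The projections in \eqref{eq:pseudo} ensure that the rows of $\check Z$ and $\check W_t$ have norm at most $M_1$. On $\mathcal E$, Proposition \ref{p:rows} allows us to apply Proposition \ref{p:step} with $\delta=C\sqrt{L^3/n}$, which is below $\delta_0$ by \eqref{eq:regime}. This yields
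\[
\dist^2(\hat Z,Z^\star)\lesssim\frac LT+\frac{L^6}n,\qquad
\max_t\dist^2(\hat W_t,W_t^\star)\lesssim L+\frac{L^6}n\lesssim L,
\]
where the last inequality uses \eqref{eq:regime} again. Finally, $\Pr(\mathcal E)\ge1-(nT)^{-\varepsilon}$ by Lemma \ref{l:noise}. \qed

\end{document}
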